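# A Wilks Theorem for Incomplete Models with History-Dependent Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-based confidence sets (CSs) for games usually assume that equilibria are selected independently and identically across markets. This paper removes that assumption for models with $k$ outcomes and $J$ covariate values that predict a random set of outcomes, as pure-strategy equilibrium does. Suppose selection depends in an arbitrary way on earlier markets. For fixed cell sizes, a smoothed profile likelihood ratio obeys the $\chi^2_{J(k-1)}$ exponential moment bound at every sample size. The ordinary profile likelihood ratio against the saturated model is asymptotically dominated by $\chi^2_{J(k-1)}$, uniformly, when the smallest possible expected counts diverge. Tests that discard slack moment inequalities can over-reject under the same conditions. If selection can also anticipate later markets, the chi-square calibration fails for large $k$. With one covariate value, the worst-case noncentrality needed for reliable detection then rises from $O(k)$ to $(2+o(1))k\log k$, and no test improves on this constant.

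## 1 Introduction

Economic theory often predicts a set of outcomes and says nothing about which one occurs. A convenient response is to treat the selection probabilities as nuisance parameters and proceed by likelihood. Chen, Christensen and Tamer (2018, CCT hereafter) do this for entry games. Their CSs are likelihood contours, with cutoffs that converge to chi-square quantiles in regular models whether or not the parameters are identified.

This approach assumes more than the theory does, because it makes selection i.i.d. across markets given covariates. Firms that meet repeatedly may imitate, retaliate, or follow a common signal. Outcome frequencies then need not converge, and the usual argument for a chi-square limit is unavailable. Epstein, Kaido and Seo (2016) raised this objection against methods that assume i.i.d. data.

This paper shows that the chi-square calibration survives arbitrary dependence on the past. The setting has finitely many outcomes and covariate values, and the permitted outcome distributions form the core of a submodular capacity. This covers every finite game solved in pure strategies, provided an equilibrium exists. There are three main results.

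First, Theorem 3.1 is a finite-sample Wilks inequality. For each $s\in(0,1)$, an explicit smoothing $T_n^s$ of the profile likelihood ratio satisfies
$$
\mathbb E\exp(sT_n^s/2)\le(1-s)^{-d/2},\qquad d=J(k-1).
$$
The right side is the corresponding moment of $\chi^2_d$ and cannot be lowered. The inequality holds for all nonrandom cell sizes and all history-dependent selection rules. It needs no identification, smoothness, or lower bound on probabilities.

Second, Theorem 3.2 shows that the usual $\chi^2_d$ quantile is uniformly asymptotically valid when the smallest possible expected counts diverge. As a consequence, CCT's Procedure 1 remains valid without modification when its reduced form is locally saturated with a continuous positive prior density. This robustness is not shared by all methods: Section 5 gives history-dependent rules under which generalized moment selection over-rejects.

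Third, Theorems 4.1 and 4.2 determine the cost of letting selection depend on the shocks of *all* markets. An explicit correction of order $\log k!$ per cell restores finite-sample coverage. For $J=1$ and large $k$, it attains the best possible worst-case detection boundary, including the constant.

The results concern the saturated degrees of freedom $d$, and they cover subvectors by projection. I make no claim for CCT's Procedures 2 and 3.

**Literature Review.** The description of incomplete models by cores is developed in Galichon and Henry (2011) and Beresteanu, Molchanov and Molinari (2011). Epstein, Kaido and Seo (2016) allow unrestricted selection and use a central limit theorem for belief functions, with model-dependent critical values. Kaido and Zhang (2019) build minimax tests from the Neyman–Pearson lemma for capacities of Huber and Strassen (1973). Finite-sample procedures are given by Li and Henry (2022), who simulate latent variables, and by Kaido and Zhang (2025), who split the sample. To my knowledge, this literature has neither a chi-square theorem under history-dependent selection nor a separation between history dependence and anticipation.

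For i.i.d. multinomial data, exponential bounds on the likelihood ratio are due to Agrawal (2020) and Guo and Richardson (2021). Theorem 3.1(iii) extends Agrawal's bound, with no loss, to the present setting. Brandão, Harrow, Lee and Peres (2020) show that an adaptive adversary does not change error exponents in tests between convex hypotheses. That statement is too coarse to determine critical values, and Section 5.3 shows that convexity is not enough here.

The supermartingale below is an analogue of the mixtures of Robbins (1970) and Krichevsky and Trofimov (1981). Its proof uses two known properties of cores. A single projection minimizes all convex divergences (Huber and Strassen, 1973; Fujishige, 1980), and its multipliers are monotone in the counts (Topkis, 1978; Jain and Vazirani, 2010). The new step combines them into the one-observation inequality of Lemma 3.1.

Section 2 describes the procedures. Sections 3 and 4 treat history dependence and anticipation. Section 5 gives examples and Section 6 concludes. Appendix A contains the proofs.

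## 2 Description of the Procedures

Markets $i=1,\dots,n$ have outcomes $Y_i\in\mathcal Y=\{1,\dots,k\}$, with $k\ge2$, and covariates $X_i\in\{1,\dots,J\}$. Cell $j$ contains $n_j$ markets, whose outcome frequencies are $\hat P_j$. For each $\theta\in\Theta$, the model specifies a nonempty closed set $\mathcal C_j(\theta)$ of outcome distributions.

A *capacity* is a monotone set function $\nu$ on $\mathcal Y$ with $\nu(\emptyset)=0$, $\nu(\mathcal Y)=1$ and
$$
\nu(A\cup B)+\nu(A\cap B)\le\nu(A)+\nu(B).
$$
Its *core* is the set of probability vectors $p$ with $p(A)\le\nu(A)$ for all $A$. The leading case is a model that predicts a nonempty random set $G$ of outcomes. Then $\nu(A)=\mathbb P(G\cap A\ne\emptyset)$ is a capacity, and $\mathcal C_j(\theta)$ is its core.

Let $K$ denote Kullback–Leibler divergence. For $s\in(0,1]$, define
$$
T_n^s(\theta)=\frac{2}{s^2}\sum_{j=1}^J n_j\min_{p\in\mathcal C_j(\theta)}K\big(s\hat P_j+(1-s)p\,\big\|\,p\big).
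$$
The statistic $T_n=T_n^1$ is the likelihood ratio against the saturated model, with selection probabilities profiled out. Let $\alpha\in(0,1)$ be the coverage level, and for $s<1$ put
$$
c_{s,\alpha}=\frac1s\Big(d\log\frac1{1-s}+2\log\frac1{1-\alpha}\Big).
$$

**[Procedure A: Finite-sample CS]**

1. Fix $s\in(0,1)$, for instance the minimizer of $c_{s,\alpha}$.
2. Report $\hat\Theta^A=\{\theta:T_n^s(\theta)\le c_{s,\alpha}\}$.

**[Procedure B: Chi-square CS]**

1. Compute the $\alpha$ quantile $\chi^2_{d,\alpha}$ of $\chi^2_d$.
2. Report $\hat\Theta^B=\{\theta:T_n(\theta)\le\chi^2_{d,\alpha}\}$.

**[Procedure C: CS allowing for anticipation]**

1. Fix $s\in(0,1)$. Let $v_j$ bound the number of extreme points of the true core in cell $j$. The choice $v_j=k!$ always works.
2. Report $\hat\Theta^C=\{\theta:T_n^s(\theta)\le c_{s,\alpha}+\frac2s\sum_j\log v_j\}$.

**Remark 1.** The ratio $\min_s c_{s,\alpha}/\chi^2_{d,\alpha}$ tends to one as $d\to\infty$, as the choice $s=d^{-1/2}$ shows. At $\alpha=0.95$, the two cutoffs are 13.5 and 7.8 for $d=3$. They are 45.2 and 36.4 for $d=24$, the reduced-form dimension in CCT's airline application.

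## 3 Coverage under History-Dependent Selection

### 3.1 Finite-sample properties

**Assumption 3.1** (History-dependent selection). There are capacities $\nu_1,\dots,\nu_J$ and a filtration $(\mathcal F_i)$ such that $X_i$ is $\mathcal F_{i-1}$-measurable, $Y_i$ is $\mathcal F_i$-measurable, and
$$
\mathbb P(Y_i\in A\mid\mathcal F_{i-1})\le\nu_{X_i}(A)\quad\text{for all }A\subseteq\mathcal Y.
$$

**Assumption 3.2** (Design). The cell sizes $n_j\ge1$ are nonrandom.

**Discussion of Assumptions.** Assumption 3.1 holds if $Y_i\in G_i$ and the law of the predicted set $G_i$, given the past, depends only on $X_i$. Selection may use the current shocks, all earlier shocks and outcomes, and any signals independent of the shocks. The researcher need not know the order of the markets, since the statistics use only counts. Assumption 3.2 can be met by conditioning on strictly exogenous covariates.

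Define the identified set as
$$
\Theta_I=\{\theta:\mathcal C_j(\theta)\supseteq\operatorname{core}(\nu_j)\text{ for all }j\}.
$$
With i.i.d. data, one may take $\nu_j$ to be the true outcome distribution in cell $j$, which gives the usual identified set. In general, one may take the capacities implied by the true value $\theta_0$. Then $\Theta_I$ consists of $\theta_0$ and every value that permits all the distributions permitted by $\theta_0$.

Let $\bar T_n^s$ be the statistic computed with $\operatorname{core}(\nu_j)$ in place of $\mathcal C_j(\theta)$, and let $\bar T_n=\bar T_n^1$. Then $T_n^s(\theta)\le\bar T_n^s$ for all $\theta\in\Theta_I$.

Fix one capacity $\nu$. Outcomes with $\nu(\{y\})=0$ never occur and are deleted, which only lowers $k$. For $N\in[0,\infty)^k$, write $|N|=\sum_yN_y$, and let $e_y$ be the $y$th unit vector. For $a>0$, define
$$
\Phi_{\nu,a}(N)=(|N|+a)\min_{p\in\operatorname{core}(\nu)}K\Big(\frac{N+ap}{|N|+a}\,\Big\|\,p\Big).
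$$

**Lemma 3.1.** *For every $N\in[0,\infty)^k$ and every $q\in\operatorname{core}(\nu)$,*
$$
\sum_yq_y\exp\{\Phi_{\nu,a}(N+e_y)-\Phi_{\nu,a}(N)\}\le\Big(\frac{|N|+a+1}{|N|+a}\Big)^{(k-1)/2}.
$$

The bound does not depend on $q$, so $q$ may be chosen after seeing $N$. Let $N_{j,i}$ be the vector of counts in cell $j$ after $i$ markets.

**Theorem 3.1.** *Let Assumption 3.1 hold.*

*(i) For any constants $a_j>0$, the process*
$$
M_i=\prod_{j=1}^J\exp\{\Phi_{\nu_j,a_j}(N_{j,i})\}\big(1+|N_{j,i}|/a_j\big)^{-(k-1)/2}
$$
*is a nonnegative supermartingale with $M_0=1$.*

*If Assumption 3.2 also holds, then:*

*(ii) $\mathbb E\exp(s\bar T_n^s/2)\le(1-s)^{-d/2}$ for every $s\in(0,1)$. Hence $\mathbb P(\Theta_I\subseteq\hat\Theta^A)\ge\alpha$.*

*(iii) $\mathbb E\exp(\kappa\bar T_n/2)\le(1-\kappa)^{-d}$ for every $\kappa\in(0,1)$.*

The bound in (ii) is sharp. In a complete model with positive probabilities, $\bar T_n^s$ converges in law to $\chi^2_d$ as all $n_j\to\infty$. Fatou's lemma then shows that the bound is attained in the limit. Part (i) also allows covariates that depend on past outcomes, and data-dependent stopping.

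### 3.2 Large-sample properties

Let $\underline p_j$ be the smallest probability that a member of $\operatorname{core}(\nu_j)$ gives to an outcome. For a random set, $\underline p_j=\min_y\mathbb P(G=\{y\})$. The capacities may now vary with $n$.

**Theorem 3.2.** *Fix $k$ and $J$. Along any sequence of data-generating processes satisfying Assumptions 3.1 and 3.2 with $\min_jn_j\underline p_j\to\infty$,*
$$
\limsup_{n\to\infty}\mathbb P(\bar T_n>c)\le\mathbb P(\chi^2_d>c)\quad\text{for every }c>0.
$$
*Hence $\liminf_n\mathbb P(\Theta_I\subseteq\hat\Theta^B)\ge\alpha$.*

Because the sequence is arbitrary, coverage is uniform over selection rules and over models, including models that drift toward completeness. Complete models give equality.

To apply this to Monte Carlo CSs, complete the model with a selection parameter $\eta$, so that $p(\theta,\eta)$ ranges over $\prod_j\mathcal C_j(\theta)$ as $\eta$ varies. CCT's Procedure 1 forms the i.i.d. likelihood and reports its contour at the posterior $\alpha$ quantile of the likelihood ratio.

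**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold with fixed cores $\mathcal C_j(\theta_0)$, with every $\underline p_j>0$, and with $\liminf_n\min_jn_j/n>0$. Suppose the prior law of $p(\theta,\eta)$ has a continuous positive $d$-dimensional density near $\prod_j\mathcal C_j(\theta_0)$. Suppose also that the Monte Carlo error in the quantile is $o_{\mathbb P}(1)$. Then the projection on $\theta$ of CCT's Procedure 1 set contains $\Theta_I$ with probability at least $\alpha-o(1)$.*

## 4 Coverage under Anticipation

**Assumption 4.1** (Unrestricted selection). The covariates are nonrandom, with $n_j\ge1$. The nonempty random sets $G_1,\dots,G_n$ are independent, and the law of $G_i$ depends only on $X_i$. Finally, $Y_i\in G_i$ for all $i$.

Selection may now depend on $(G_1,\dots,G_n)$ in any way. Let $\nu_j$ be the capacity of the random set in cell $j$, and define $\Theta_I$ and $\bar T_n^s$ as before.

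**Theorem 4.1.** *Under Assumption 4.1, for every $s\in(0,1)$,*
$$
\mathbb E\exp(s\bar T_n^s/2)\le(1-s)^{-d/2}\prod_jv_j.
$$
*Hence $\mathbb P(\Theta_I\subseteq\hat\Theta^C)\ge\alpha$.*

The next theorem shows that the extra factor reflects a real loss of information. Take $J=1$ and consider testing a given law of $G$, with core $\mathcal C$. Let $H^2(P,p)=\sum_y(\sqrt{P_y}-\sqrt{p_y})^2$ and
$$
\mathcal A_n(r)=\Big\{P:\ 4n\min_{p\in\mathcal C}H^2(P,p)\ge r\Big\}.
$$
Under an alternative $P$, the outcomes are i.i.d. with law $P$. For local alternatives, $r$ is on the scale of the usual noncentrality parameter.

**Theorem 4.2.** *Let $J=1$ and fix $\alpha,\delta,\varepsilon\in(0,1)$.*

*(i) There is a constant $C=C(\alpha,\delta)$ such that the test in Procedure A with $s=1/2$ has power at least $1-\delta$ on $\mathcal A_n(Ck)$. This holds for all $k$, all $n$, and all laws of $G$.*

*For all sufficiently large $k$, the following also hold.*

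*(ii) For every law of $G$ with $\underline p>0$ and all large $n$, the test in Procedure C with $v_1=k!$ and $s=1-1/\log k$ has power at least $1-\delta$ on $\mathcal A_n((2+\varepsilon)k\log k)$.*

*(iii) There is a law of $G$ with $\underline p>0$ such that, for all large $n$, some selection rule satisfying Assumption 4.1 has the following property. For every test, the minimum power on $\mathcal A_n((2-\varepsilon)k\log k)$ is at most $\delta$ plus the rejection probability under that rule.*

**Remark 2.** The proof of (i) applies equally to Procedure B. Together with (iii), it shows that the worst-case asymptotic coverage of Procedures A (with $s=1/2$) and B under anticipation tends to zero as $k\to\infty$. The law in (iii) is an abstract random set. Particular games can behave better, as the next section shows.

## 5 Examples

### 5.1 Entry games

In an entry game with $L$ firms, $k=2^L$. Theorem 3.1 applies whenever a pure-strategy equilibrium exists almost surely. Theorem 3.2 applies at a fixed parameter, as the cell sizes grow, if each outcome is the unique equilibrium with positive probability.

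In CCT's two-firm game, $G$ is either a singleton or $\{(1,0),(0,1)\}$. Here even anticipation is harmless in large samples.

**Proposition 5.1.** *In this game, let Assumption 4.1 hold with fixed laws that give positive probability to each singleton. If $\min_jn_j\to\infty$, then $\liminf_n\mathbb P(\Theta_I\subseteq\hat\Theta^B)\ge\alpha$.*

### 5.2 Moment selection

Let $J=1$. Let $G=\mathcal Y$ with probability $1/2$, and let $G=\{y\}$ with probability $1/(2k)$ for each $y$. The core is defined by the inequalities $p_y\ge1/(2k)$. Let $t_y$ be their $t$-statistics, and let $z_\alpha$ be the standard normal $\alpha$ quantile, with $\alpha>1/2$.

Say that a test *discards slack inequalities* if the following holds for each $\eta>0$. Its rejection probability tends to one uniformly over samples in which one $t_y$ is below $-z_\alpha-\eta$ and all the others exceed $n^{1/4}$. An example is the test of Andrews and Soares (2010) with the sum of squared violations, hard thresholding at $\sqrt{\log n}$, and Gaussian critical values.

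**Proposition 5.2.** *In this model there are selection rules satisfying Assumption 3.1 under which any test that discards slack inequalities rejects with probability at least $1-\alpha^{k-1}-o(1)$.*

At a nominal size of 5%, this is 14% for $k=4$ and 30% for $k=8$. These rules lie outside the sampling assumptions under which such tests were derived. Procedures A and B remain valid under them.

### 5.3 Mixed strategies

Theorem 3.1 fails for general convex sets. Suppose one equilibrium always gives outcome 3, while another gives outcomes 1 and 2 with equal probability. The permitted laws are $(u/2,u/2,1-u)$ for $u\in[0,1]$. The statistic $T_n$ is then the binomial likelihood ratio for equal frequencies of outcomes 1 and 2.

Select the second equilibrium until this statistic exceeds $c$, and the first equilibrium afterwards. By the law of the iterated logarithm, $\mathbb P(T_n>c)\to1$. So no fixed critical value is valid.

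## 6 Conclusion

For finite models described by submodular capacities, the saturated chi-square calibration of likelihood contours does not require i.i.d. selection. It is enough that selection does not anticipate later shocks. Allowing anticipation raises the worst-case detection boundary to $(2+o(1))k\log k$. Continuous covariates, and subvector inference sharper than projection, are left open.

## A Proofs and Additional Results

### A.1 Projections on a core

I use the following form of the greedy theorem of Edmonds (1970). Let $\nu$ be a capacity with core $\mathcal C$. For $w\ge0$,
$$
\hat\nu(w):=\max_{p\in\mathcal C}p\cdot w=\int_0^\infty\nu(\{y:w_y>u\})\,du. \tag{1}
$$
The extreme points of $\mathcal C$ are the vectors $p^\sigma$, indexed by rankings $\sigma=(\sigma_1,\dots,\sigma_k)$ of $\mathcal Y$, where
$$
p^\sigma(\sigma_l)=\nu(\{\sigma_l,\dots,\sigma_k\})-\nu(\{\sigma_{l+1},\dots,\sigma_k\}).
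$$
The vector $p^\sigma$ attains the maximum in (1) when $w$ increases along $\sigma$. For a random set, $p^\sigma$ is the law of $Y_\sigma(G)$, the element of $G$ that comes last in $\sigma$.

Assume $\nu(\{y\})>0$ for every $y$, so that $\mathcal C$ contains a positive vector. For $N\in(0,\infty)^k$, let $p(N)$ be the unique maximizer of $\sum_yN_y\log p_y$ on $\mathcal C$, and set $\rho_y(N)=N_y/p_y(N)$. For convex $\varphi$, put
$$
D_\varphi(N)=\inf_{p\in\mathcal C,\ p>0}\ \sum_yp_y\varphi(N_y/p_y).
$$
This function is convex in $N$, because the summand is jointly convex in $(N_y,p_y)$. Write $\mathbf 1$ for the vector of ones.

**Lemma A.1.** *Let $N$ and $N'$ be positive vectors, and write $p=p(N)$ and $\rho=\rho(N)$.*

*(i) For $q\in\mathcal C$ and nondecreasing $h$, $\sum_yq_yh(\rho_y)\le\sum_yp_yh(\rho_y)$. In particular, $q\cdot\rho\le|N|$.*

*(ii) If $N\le N'$, then $\rho(N)\le\rho(N')$ coordinatewise.*

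*(iii) If $\varphi$ is convex and $C^1$ on $(0,\infty)$, then $p$ attains $D_\varphi(N)$, and $(\varphi'(\rho_y))_y$ is a subgradient of $D_\varphi$ at $N$.*

*(iv) If $\varphi$ is convex and $C^1$ on $[0,\infty)$, then for every $N\in[0,\infty)^k$,*
$$
D_\varphi(N+e_y)-D_\varphi(N)\le\int_0^1\varphi'\big(\rho_y(N+u\mathbf 1)\big)\,du.
$$

**Proof.** (i) The first-order condition is $\rho\cdot(q-p)\le0$ for all $q\in\mathcal C$, so $p\cdot\rho=\hat\nu(\rho)$. By (1), the inequality $p\le\nu$, and right continuity, $p(\rho>u)=\nu(\rho>u)$ for all $u\ge0$. Thus $q(\rho>u)\le p(\rho>u)$, which gives the claim.

(ii) For $w>0$, let $F_N(w)=\sum_yN_y\log w_y-\hat\nu(w)$. We have $F_N(w)\le\sum_y(N_y\log w_y-p_yw_y)$. The right side is uniquely maximized at $w=\rho$, where equality holds. So $\rho$ is the unique maximizer of $F_N$.

Put $\rho'=\rho(N')$. By (1) and submodularity,
$$
\hat\nu(\rho\vee\rho')+\hat\nu(\rho\wedge\rho')\le\hat\nu(\rho)+\hat\nu(\rho').
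$$
Therefore
$$
F_N(\rho\wedge\rho')-F_N(\rho)+F_{N'}(\rho\vee\rho')-F_{N'}(\rho')\ge\sum_y(N'_y-N_y)\log\frac{\rho_y\vee\rho'_y}{\rho'_y}\ge0.
$$
Both differences on the left are nonpositive, so both vanish. Uniqueness gives $\rho\wedge\rho'=\rho$.

(iii) The function $g(r)=r\varphi'(r)-\varphi(r)$ is nondecreasing. For positive $q\in\mathcal C$, the tangent inequality at $\rho_y$ gives
$$
q_y\varphi(N'_y/q_y)\ge N'_y\varphi'(\rho_y)-q_yg(\rho_y).
$$
Sum over $y$, apply (i) to $g$, and take the infimum over $q$:
$$
D_\varphi(N')\ge\sum_yp_y\varphi(\rho_y)+\sum_y\varphi'(\rho_y)(N'_y-N_y).
$$
Taking $N'=N$ proves attainment. The display is then the subgradient inequality.

(iv) For positive $N$, part (iii) shows that the difference equals $\int_0^1\varphi'(\rho_y(N+ue_y))\,du$. Now apply (ii).

For general $N$, use this result at $N+\epsilon\mathbf 1$ and let $\epsilon\downarrow0$. We have $D_\varphi(N+\epsilon\mathbf 1)\to D_\varphi(N)$, because $D_\varphi$ is upper semicontinuous and $D_\varphi(N+\epsilon\mathbf 1)\ge D_\varphi(N)+k\epsilon\varphi'(0)$. The same holds at $N+e_y$. The integrals converge because $u\mapsto\varphi'(\rho_y(N+u\mathbf 1))$ is bounded on $(0,2]$. ∎

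### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** Put $t=|N|$, $\rho^u=\rho(N+u\mathbf 1)$ and $\varphi(r)=(r+a)\log(r+a)$. Then $\Phi_{\nu,a}(N)=D_\varphi(N)-\varphi(t)$. Restricting to positive $p$ does not change the infimum, by continuity along segments toward a positive member of the core. Lemma A.1(iv) gives
$$
\Phi_{\nu,a}(N+e_y)-\Phi_{\nu,a}(N)\le\int_0^1\log\frac{\rho_y^u+a}{t+u+a}\,du.
$$
Apply Jensen's inequality, and then $q\cdot\rho^u\le t+ku$ from Lemma A.1(i). The sum in the lemma is at most
$$
\int_0^1\frac{t+ku+a}{t+u+a}\,du=1+(k-1)\int_0^1\frac{u\,du}{t+a+u}.
$$
The functions $u$ and $1/(t+a+u)$ are oppositely monotone. So the last integral is at most the product of their integrals, which is $\frac12\log\frac{t+a+1}{t+a}$. Finish with $1+x\le e^x$. ∎

**Proof of Theorem 3.1.** At step $i$ only the factor for cell $X_i$ changes, and the conditional law of $Y_i$ lies in that cell's core. Lemma 3.1 gives (i).

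Take $a_j=n_j(1-s)/s$. Then $M_n=(1-s)^{d/2}\exp(s\bar T_n^s/2)$. This and Markov's inequality give (ii).

For (iii), let $\psi(r)=r\log r-r+1$, so that $K(q\|p)=\sum_yp_y\psi(q_y/p_y)$. Put $\kappa=\psi(1-s)/s$, which lies in $[s/2,s]$. I claim that
$$
f(r):=s^{-1}\psi(1-s+sr)-\kappa\psi(r)\ge0\quad\text{for all }r\ge0. \tag{2}
$$
Indeed, $rf''(r)=sr/(1-s+sr)-\kappa$ is increasing and changes sign at some $r_0\le1$. Since $f(1)=f'(1)=0$, convexity gives $f\ge0$ on $[r_0,\infty)$. Since $f(0)=0$, concavity then gives $f\ge0$ on $[0,r_0]$.

By (2), $s\bar T_n^s\ge\kappa\bar T_n$. The inequality between logarithmic and geometric means gives
$$
1-\kappa=\frac{1-s}{s}\log\frac1{1-s}\le\sqrt{1-s}.
$$
So $(1-s)^{-d/2}\le(1-\kappa)^{-d}$. As $s$ ranges over $(0,1)$, so does $\kappa$, and (iii) follows from (ii). ∎

**Proof of Theorem 3.2.** Let $\lambda=\min_jn_j\underline p_j$. Define
$$
R_j(N)=\min_{p\in\operatorname{core}(\nu_j)}\sum_y\frac{(N_y-|N|p_y)^2}{p_y}.
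$$
This equals $D_\varphi(N)-|N|^2$ for $\varphi(r)=r^2$. After $i$ markets, set $z_j=R_j(N_{j,i})/n_j$ and $\tau_j=|N_{j,i}|/n_j$. The proof compares each $z_j$ with a squared Bessel process of dimension $k-1$.

*Step 1: one market.* Suppose the next market is in cell $j$. Suppress $j$, write $m=n_j$, and let $N$ be the current counts, with $t=|N|$. Let $q$ be the conditional law of the next outcome. Put $p^u=p(N+u\mathbf 1)$, $\rho^u=\rho(N+u\mathbf 1)$, and
$$
\Delta_y=\frac{R(N+e_y)-R(N)}m,\qquad \delta_y^u=\frac{2(\rho_y^u-t-u)}m,\qquad\bar\delta_y=\int_0^1\delta_y^u\,du.
$$
Lemma A.1(iv) gives $\Delta_y\le\bar\delta_y$. By Lemma A.1(iii),
$$
\mathbb E_{p^u}\delta^u=\frac{2(k-1)u}m,\qquad\operatorname{Var}_{p^u}\delta^u=\frac{4R(N+u\mathbf 1)}{m^2}. \tag{3}
$$
Lemma A.1(i) now gives $\mathbb E_q\Delta\le(k-1)/m$. Hence
$$
W=\sum_j\big[z_j+(k-1)(1-\tau_j)\big]
$$
is a nonnegative supermartingale starting at $d$. Fix $B>0$, and let $S$ be the first time that $\sum_jz_j>B$. Then $\mathbb P(S\le n)\le d/B$.

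For $v\in[0,1]^k$, the triangle inequality gives $|\sqrt{R(N+v)}-\sqrt{R(N)}|\le\sqrt{k/\underline p}$. Combine this with (3) and $p_y^u\ge\underline p$. In any state reached before $S$, uniformly in $u$ and $y$ as $\lambda\to\infty$,
$$
R(N+u\mathbf 1)/m=z+o(1),\qquad\Delta_y=o(1),\qquad\delta_y^u=o(1). \tag{4}
$$

*Step 2: averaging over $u$ has negligible cost.* Let $V_y=\int_0^1(\delta_y^u-\bar\delta_y)^2du$. By Lemma A.1(i) and (ii), $\rho^1-\rho^u\ge0$ and $p^u\cdot(\rho^1-\rho^u)\le k$. So $0\le\rho_y^1-\rho_y^u\le k/\underline p$. Bounding the variance by the second moment about $2(\rho_y^1-t)/m$ gives
$$
V_y\le\frac8{m^2}\Big(1+\frac k{\underline p}\int_0^1(\rho_y^1-\rho_y^u)\,du\Big).
$$
Also $\mathbb E_q\rho^1\le t+k$ and $\mathbb E_q\int_0^1\rho^udu\ge t+\frac m2\mathbb E_q\Delta$. Therefore
$$
\mathbb E_qV\le\frac8{m^2}+\frac{8k^2}{m^2\underline p}-\frac{4k}{m\underline p}\,\mathbb E_q\Delta.
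$$
Within a cell, the increments $\Delta$ up to time $S\wedge n$ sum to a nonnegative number. So the expected sum of $V$ over all markets up to $S\wedge n$ is $O(1/\lambda)$.

*Step 3: comparison.* Fix $0<\epsilon<c$ and a smooth nondecreasing $g$ with $1\{x>c\}\le g(x)\le1\{x>c-\epsilon\}$. With independent $Z_j\sim N(0,I_{k-1})$ and a fixed unit vector $e$, define
$$
U(z,\tau)=\mathbb E\,g\Big(\sum_j\big\|\sqrt{z_j}\,e+\sqrt{1-\tau_j}\,Z_j\big\|^2\Big)+\epsilon W.
$$
By the standard noncentral chi-square identity, differentiating the expectation in $z_j$ replaces $g$ by $g'$ and raises the dimension of $Z_j$ by two. The radial heat equation gives
$$
U_{\tau_j}+(k-1)U_{z_j}+2z_jU_{z_jz_j}=0. \tag{5}
$$
It follows that $U_{z_j}\ge\epsilon$, and that all derivatives up to order three are bounded when $\sum_jz_j\le B+1$.

By Taylor's theorem and (4), the change in $U$ at outcome $y$ is at most $U_\tau/m+h(\Delta_y)+o(1/m)$, where
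$$
h(x)=U_zx+\tfrac12(U_{zz}+\eta)x^2
$$
and $\eta=o(1)$ is deterministic. Because $U_z\ge\epsilon$, for large $\lambda$ the function $h$ increases on an interval containing every $\Delta_y$ and $\delta_y^u$. Thus
$$
h(\Delta_y)\le h(\bar\delta_y)\le\int_0^1h(\delta_y^u)\,du+O(1)V_y.
$$
Lemma A.1(i), followed by (3) and (4), gives
$$
\int_0^1\mathbb E_qh(\delta^u)\,du\le\int_0^1\mathbb E_{p^u}h(\delta^u)\,du=\frac{(k-1)U_z+2zU_{zz}+o(1)}m.
$$
Sum over markets and use (5) and Step 2. The expectation of $U$ at time $S\wedge n$ is at most $U(0,0)+o(1)$. Since $U\ge0$, the final values satisfy
$$
\mathbb P\Big(\sum_jz_j>c\Big)\le\mathbb P(\chi^2_d>c-\epsilon)+\epsilon d+\frac dB+o(1).
$$
Let $n\to\infty$, then $B\to\infty$ and $\epsilon\downarrow0$.

*Step 4: the likelihood ratio.* Suppose the final values satisfy $\sum_jz_j\le c$. The minimizer $p$ defining $R_j$ then has $|\hat P_{j,y}/p_y-1|\le\sqrt{c/\lambda}$ for all $y$. Expanding $\psi$ at one gives $\bar T_n\le(1+o(1))c$. The result follows from continuity of the $\chi^2_d$ distribution function. ∎

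**Proof of Corollary 3.1.** By Theorem 3.1(iii), $\bar T_n=O_{\mathbb P}(1)$. So, with probability tending to one, $(\hat P_j)_j$ lies in a fixed compact set of positive vectors inside the region where the prior density is positive and continuous.

The model is dense in that region. Its likelihood ratio is therefore
$$
Q_n(\theta,\eta)=2\sum_jn_jK\big(\hat P_j\,\|\,p_j(\theta,\eta)\big),
$$
and $\min_\eta Q_n(\theta,\eta)=T_n(\theta)$.

The posterior is proportional to $e^{-Q_n/2}$ times the prior. Its mass outside a fixed small ball around $(\hat P_j)_j$ is exponentially small. Inside the ball, Laplace's method shows that the posterior law of $Q_n$ converges to $\chi^2_d$, uniformly over the compact set. This calculation uses only the counts, and not their sampling law. The cutoff is thus $\chi^2_{d,\alpha}+o_{\mathbb P}(1)$, and Theorem 3.2 applies. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** Fix a cell, with count vector $N$, and take $a=n_j(1-s)/s$. Let $N^\sigma$ be the counts that the rule $Y_\sigma$ would produce from the same sets $G_i$.

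For every $A$, $N(A)$ is at most the number of these sets that meet $A$. Edmonds' theorem, applied to the empirical capacity, therefore puts $N$ in the convex hull of the $N^\sigma$. The function $\Phi_{\nu_j,a}$ is convex on vectors with a given total, so
$$
e^{\Phi_{\nu_j,a}(N)}\le\sum_\sigma e^{\Phi_{\nu_j,a}(N^\sigma)}.
$$

One ranking per extreme point suffices in this sum. Indeed, suppose $p^\sigma=p^{\sigma'}$, and let $f$ strictly increase along $\sigma$. Then $f(Y_\sigma(G))-f(Y_{\sigma'}(G))$ is nonnegative with mean zero, so the two rules agree almost surely.

Each rule $Y_\sigma$ gives i.i.d. outcomes with a law in the core. By Theorem 3.1, each summand has mean at most $(1-s)^{-(k-1)/2}$. The sums are independent across cells. Multiply these bounds and apply Markov's inequality. ∎

**Proof of Theorem 4.2.** (i) By (2), $\kappa\ge s/2$ and $K\ge H^2$, every $p$ satisfies
$$
\frac{2n}{s^2}K\big(s\hat P+(1-s)p\,\|\,p\big)\ge nH^2(\hat P,p). \tag{6}
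$$
Under $P$, we have $\mathbb E\,nH^2(\hat P,P)\le k-1$, because $H^2$ is at most Pearson's divergence. By Markov's inequality and the triangle inequality, for $P\in\mathcal A_n(r)$, with probability at least $1-\delta$,
$$
2\sqrt n\min_{p\in\mathcal C}H(\hat P,p)\ge\sqrt r-2\sqrt{k/\delta}. \tag{7}
$$
Since $c_{1/2,\alpha}=O(k)$, this proves (i).

(ii) The cutoff is $c=(2+o(1))k\log k$ as $k\to\infty$. Fix $k$ and the law of $G$. On acceptance, (6) shows that the minimizing $p$ has $\hat P_y/p_y\to1$ uniformly as $n\to\infty$. Taylor expansion then gives $4nH^2(\hat P,p)\le c+o(1)$. For large $k$, this is incompatible with (7) at $r=(2+\varepsilon)k\log k$.

(iii) The construction reduces the problem to detecting a hidden path, as in Arias-Castro et al. (2008). The last step uses the fractional-moment method from the study of directed polymers.

*Step 1: the alternatives.* For $\omega\in(0,1)$, give each nonempty $A\subseteq\mathcal Y$ probability $m(A)\propto\omega^{k-|A|}$. For a ranking $\sigma$, write $A_l^\sigma=\{\sigma_1,\dots,\sigma_l\}$. Then
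$$
\pi_l:=p^\sigma(\sigma_l)=m(A_l^\sigma)(1+\omega)^{l-1},
$$
which increases in $l$. Set $b^2=(2-\varepsilon/2)\log k$ and
$$
f_\sigma(\sigma_l)=-\frac b{\sqrt{\pi_l}}\quad(l<k),\qquad f_\sigma(\sigma_k)=\frac b{\pi_k}\sum_{l<k}\sqrt{\pi_l}.
$$
For large $n$, $P^\sigma=p^\sigma(1+f_\sigma/\sqrt n)$ is a positive probability vector.

The ratio $P^\sigma/p^\sigma$ increases along $\sigma$. So $p^\sigma$ satisfies the first-order condition defining $p(P^\sigma)$. By Lemma A.1(iii), it also minimizes Hellinger distance to $P^\sigma$ over the core. Since $(1-\sqrt{1-x})^2\ge x^2/4$ on $[0,1]$,
$$
4n\min_{p\in\mathcal C}H^2(P^\sigma,p)\ge(k-1)b^2.
$$
For large $k$, every $P^\sigma$ is therefore in $\mathcal A_n((2-\varepsilon)k\log k)$.

*Step 2: the selection rule.* Put $\xi_\sigma(G)=f_\sigma(Y_\sigma(G))$ and
$$
L_\sigma=\prod_{i=1}^n\big(1+\xi_\sigma(G_i)/\sqrt n\big),\qquad L=\frac1{k!}\sum_\sigma L_\sigma.
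$$
After seeing all the sets, choose $\sigma$ with probability $L_\sigma/(k!L)$, and let $Y_i=Y_\sigma(G_i)$.

For a test $\phi$ with values in $[0,1]$, let $\phi_\sigma$ be its value at the outcomes $(Y_\sigma(G_i))_i$. Its average power over the $P^\sigma$ is $\mathbb E\sum_\sigma L_\sigma\phi_\sigma/k!$. Its rejection probability under the selection rule is $\mathbb E\sum_\sigma L_\sigma\phi_\sigma/(k!L)$. Since $\mathbb EL=1$, the first exceeds the second by at most
$$
\mathbb E(L-1)_+=\mathbb E(1-L)_+. \tag{8}
$$

*Step 3: the limit.* For fixed $k$ and $\omega$, the central limit theorem shows that $(\log L_\sigma)_\sigma$ converges to a Gaussian vector. The means are $-\mathbb E\xi_\sigma^2/2$ and the covariances are $\mathbb E\xi_\sigma\xi_{\sigma'}$.

As $\omega\downarrow0$, we have $\pi_l/m(A_l^\sigma)\to1$ and $\pi_k\to1$. Hence
$$
\Big\|\xi_\sigma+b\sum_{l<k}\frac{1\{G=A_l^\sigma\}}{\sqrt{m(A_l^\sigma)}}\Big\|_{L^2(m)}\to0.
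$$
The normalized indicators of distinct sets are orthonormal. So, letting $n\to\infty$ and then $\omega\downarrow0$, expression (8) converges to $\mathbb E(1-L_*)_+$, where
$$
L_*=\frac1{k!}\sum_\sigma\prod_{l<k}V_{A_l^\sigma},\qquad V_A=e^{bZ_A-b^2/2},
$$
and the $Z_A$ are independent standard normals. It remains to show that $\mathbb E(1-L_*)_+\to0$ as $k\to\infty$.

*Step 4: a fractional moment.* Let $\gamma=\varepsilon/4$ and fix $\sigma$. For $I\subseteq\{1,\dots,k-1\}$, let $w(I)$ be the probability that a uniform ranking $\sigma'$ has $A_l^{\sigma'}=A_l^\sigma$ for exactly those $l<k$ that lie in $I$. Write $V_l=V_{A_l^\sigma}$.

Use symmetry, then Jensen's inequality conditionally on the $V_l$, and then subadditivity of $x^\gamma$:
$$
\mathbb EL_*^{1+\gamma}
=\mathbb E\Big[L_*^\gamma\prod_lV_l\Big]
\le\mathbb E\Big[\Big(\sum_Iw(I)\prod_{l\in I}V_l\Big)^\gamma\prod_lV_l\Big]
\le\sum_Iw(I)^\gamma e^{|I|\gamma(1+\gamma)b^2/2}.
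$$

If $|I|=r$ and $I$ cuts $\{1,\dots,k\}$ into blocks of lengths $c_0,\dots,c_r$, then $w(I)\le\prod_ic_i!/k!$. For $1\le c\le M/2$,
$$
\frac{c!\,(M-c)!}{(M-1)!}=c\Big/\binom{M-1}{c-1}\le c\,2^{1-c}.
$$
Thus, with $C_\gamma=2\sum_{c\ge1}(c2^{1-c})^\gamma<\infty$,
$$
\sum_{c=1}^{M-1}\big(c!\,(M-c)!\big)^\gamma\le C_\gamma\big((M-1)!\big)^\gamma.
$$
Induction on $r$ now gives
$$
\sum_{|I|=r}w(I)^\gamma\le C_\gamma^r\Big(\frac{(k-r)!}{k!}\Big)^\gamma\le\big(C_\gamma(e/k)^\gamma\big)^r,
$$
where the last step uses $k!/(k-r)!\ge(k!)^{r/k}\ge(k/e)^r$.

Since $b^2/2=(1-\gamma)\log k$,
$$
\mathbb EL_*^{1+\gamma}\le\sum_{r\ge0}\big(C_\gamma e^\gamma k^{-\gamma^3}\big)^r\to1.
$$
As $\mathbb EL_*=1$ and $x^{1+\gamma}$ is strictly convex, $L_*\to1$ in probability. Choose $k$ large, then $\omega$ small, and then $n$ large, so that (8) is below $\delta$. ∎

### A.4 Proofs for Section 5

**Proof of Proposition 5.1.** Fix a cell. By the chain rule for $K$, its statistic is the sum of two terms. The first is the likelihood ratio for the number of entrants. It does not depend on selection and converges to $\chi^2_2$.

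The second compares firm 1's share of the monopoly markets with the interval $[l,u]$. Here $l$ and $u$ are the probabilities, given one entrant, that $G=\{(1,0)\}$ and that $(1,0)\in G$. By assumption, $0<l\le u<1$.

Under any selection, the observed share lies between the sample analogues of $l$ and $u$. The second term is therefore at most the larger of two one-sided binomial likelihood ratios, which depend only on the sets $G_i$. Conditionally on the entrant counts, each exceeds $c>0$ with probability tending to $\frac12\mathbb P(\chi^2_1>c)$.

By the union bound, their maximum is asymptotically dominated by $\chi^2_1$, conditionally on the entrant counts. The resulting bounds are independent across cells, so $\bar T_n$ is asymptotically dominated by $\chi^2_{3J}$. ∎

**Proof of Proposition 5.2.** In the first $n-\lceil n^{0.9}\rceil$ markets, select outcome $k$ whenever $G=\mathcal Y$. At that time, $(t_1,\dots,t_{k-1})$ converges to a Gaussian vector $Z$ with standard normal marginals and negative correlations. Let $y^*$ index its smallest coordinate.

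In the remaining markets, select uniformly from $\mathcal Y\setminus\{y^*\}$ whenever $G=\mathcal Y$. This changes $t_{y^*}$ by $o_{\mathbb P}(1)$. With probability tending to one, every other statistic exceeds $n^{1/4}$, because its outcome receives an excess count of order at least $n^{0.9}$.

The rejection probability is therefore at least $\mathbb P(\min_yZ_y<-z_\alpha)-o(1)$. By Slepian's inequality, negative correlations give $\mathbb P(\min_yZ_y\ge-z_\alpha)\le\alpha^{k-1}$. ∎
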